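# Sharp Limits on the Rule-List Interpretation of Sparse Multi-Class Probabilistic Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier is easier to interpret when each assignment can be traced to a few variables. Chen and Chang pursue this aim with a model in which each class density depends on its own set of at most $r$ variables and is uniform in the others. We determine how far this interpretation can be taken when assignments are made by an ordered list of if–then rules, with conditions of arbitrary shape. Allow $t$ rules per class and put $u=t/(r\log r)$. In the worst case, over all numbers of classes and all dimensions, the best list retains a fraction of order $u\log(1+1/u)$ of the Bayes accuracy. The guarantee uses only each class's own variables. The matching examples have smooth densities and Bayes error below any fixed level, and they apply even if a rule may read any $w$ variables, with $w$ fixed in advance. Hence, in the worst case, order $r\log r$ rules per class are necessary and sufficient to come within a fixed $\epsilon$ of the Bayes risk. If the classes are examined once, in a prescribed order and each through its own variables, the worst-case fraction is $(1+o(1))/(r\log r)$.

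## 1 Introduction

The user of a classification rule often has to justify its decisions. When there are many classes, it is natural to let each class have its own short set of features [1], and to explain an assignment by the features of the class that was chosen.

Chen and Chang [2] develop this idea nonparametrically. They estimate each class density with the Rodeo [3], select a set of variables for each class, and assign a subject to the class with the largest estimated score. Starting from Van Ryzin's inequality [4], they give an excess risk of order $n^{-2/(4+r)}$ from $n$ observations, where $r$ bounds the number of variables per class. They offer the selected variables as an account of why subjects are assigned as they are. The decision, however, compares the scores of all classes, so it depends on the variables of all classes. We ask whether their consistency result can be strengthened so that the classes are recognized one at a time, each from its own variables.

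The standard classifier of that kind is a rule list [5,6], in which the first rule whose condition holds gives the label. A nearly optimal list can be obtained by comparing each score with a decreasing geometric sequence of thresholds. Its length grows with the range of the densities, which $r$ does not control. Lovett, Wu and Zhang [7] give sharp compression bounds for lists of Boolean conjunctions, but they measure the error under the uniform distribution and not under the distribution of the data.

The closest earlier results are prophet inequalities. Under the uniform distribution the class scores are random rewards, the Bayes accuracy is their expected maximum, and a list with one rule per class is a stopping rule. If the classes have disjoint variables, one threshold retains half of the Bayes accuracy [8,9]. Immorlica, Singla and Waggoner [10] treat rewards that are nonnegative *linear* combinations of at most $r$ independent nonnegative variables. For a given arrival order they show that the optimal fraction is of order $1/r$, and their algorithm is a list with one rule per class. Other bounds are stated in terms of the weighted degree of a Markov random field [11] or the chromatic number of a dependence graph [12]. Sparsity of the class densities bounds neither quantity. We know of no earlier sharp bound for lists with arbitrary sparse densities, with a freely chosen order, or with several rules per class in this setting.

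In this study we obtain such bounds. Theorems 1 and 2 show that, in the worst case, $t$ rules per class retain a fraction of the Bayes accuracy of order
$$\psi(u)=u\log(1+1/u),\qquad u=\frac{t}{r\log r}.$$
This is of order $1/r$ for one rule per class, and it reaches a constant only when $t$ is of order $r\log r$. Theorem 3 gives the leading constant when the order of the classes is prescribed and $t=o(r\log r)$. In particular, the $1/r$ guarantee of [10] does not extend to nonlinear scores for such lists, but it is restored when the order may be chosen.

Several ingredients are borrowed. Splitting a reward into price and surplus is standard for prophet inequalities [9,13]. Our weights on sets of variables follow the spread condition used for sunflowers [14]. Nested rare events are the usual source of lower bounds for dependent rewards [10,15], and averaging over a random chain of sets goes back to Lubell [16].

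The results concern rule lists and do not contradict the consistency of a classifier that compares real-valued scores. The extremal examples have very many classes and variables. The positive results count rules; they do not bound the complexity of a condition or the time needed to find it.

## 2 Methodology

### 2.1 Rule lists with class-specific variables

A *model* is a distribution of $(X,Y)$ on $[0,1]^d\times\{1,\dots,c\}$ with priors $p_y$ and class densities $f_y$. It is *$r$-sparse* if each $f_y$ depends only on the variables in a set $R_y$ with $|R_y|\le r$. This is the model of [2, Section 2.3], and a special case of the factorization assumed in their Theorem 1.

Put $Z_y=p_yf_y$. The accuracy of a classifier $h$ and the Bayes accuracy are
$$A(h)=\int Z_{h(x)}(x)\,dx,\qquad A^*=\int\max_y Z_y(x)\,dx .$$
The Bayes error is $L^*=1-A^*$. If the $Z_y$ are replaced by functions $\tilde Z_y$, every accuracy changes by at most
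$$\sum_y\int|Z_y-\tilde Z_y| . \tag{1}$$

A *rule* consists of a measurable set and a label, and it *fires* when $x$ lies in the set. Its *width* is the number of variables on which the set depends. A rule with label $y$ is *class-specific* if it depends only on the variables in $R_y$.

A *list* is a finite sequence of rules and returns the label of the first rule that fires. If none fires, we count an error; a default label is simply one more rule. Given an order of the classes, a *$t$-pass list* goes through the classes $t$ times in that order, with one class-specific rule per class in each pass.

We use two elementary facts.

- **(R1)** If a list is correct on an observation, so is every sublist that contains the deciding rule.
- **(R2)** Intersecting each rule with a set that has probability one under the rule's class does not lower the accuracy.

### 2.2 Prices on sets of variables

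In this subsection each $Z_y$ is constant on the cells of a finite grid, so each variable can be treated as taking finitely many values. Fix $\delta\in(0,1)$ and $\eta\in(0,1/2)$, and put
$$\kappa=r(1+1/\delta),\qquad \ell=\log(2\kappa^r). \tag{2}$$
Here $\mathbb P$ and $\mathbb E$ refer to a *uniform* $X$ and an independent $\xi$, uniform on $[1-\eta,1]$. The variable $\xi$ serves only to break ties.

A *price system* $\Theta$ assigns a nonnegative function $\Theta_S(X_S)$ to every set $S$ of at most $r$ variables, including the empty set. The price of class $y$ and the set of accepted classes are
$$\pi_y=\sum_{S\subseteq R_y}\Theta_S,\qquad \mathcal A=\{y:\xi Z_y>\pi_y\}.$$
For fixed $\xi$, the condition $y\in\mathcal A$ is a class-specific rule. Define
$$U(\Theta)=\mathbb E\max_y(\xi Z_y-\pi_y)_+,\qquad \|\Theta\|=\sum_S\kappa^{|S|}\,\mathbb E\Theta_S .$$
For $\lambda>0$, a *$\lambda$-update* of $\Theta'$ is a minimizer of $U(\Theta)+\lambda\|\Theta\|$ over all $\Theta\ge\Theta'$. It exists because the problem is finite-dimensional, continuous and coercive.

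Every $\lambda$-update is also a $\lambda$-update of itself. The zero system is a $1$-update of itself, since $U(0)-U(\Theta)\le\sum_S\mathbb E\Theta_S\le\|\Theta\|$.

Let $F$ be the event that $\mathcal A\neq\emptyset$. Let $G_S$ be the event that $\mathcal A\ne\emptyset$ and every $y\in\mathcal A$ has $S\subseteq R_y$.

**Lemma 1.** *Let $\Theta$ be a $\lambda$-update of $\Theta'$. For every $S$ with $|S|\le r$:*

(i) $\mathbb P(F\mid X_S)\le(1+\delta)\lambda\kappa^{|S|}$;

(ii) $\mathbb P(F\setminus G_S\mid X_S)\le\delta\lambda\kappa^{|S|}$;

(iii) $\mathbb P(G_S\mid X_S)\ge(1-\delta)\lambda\kappa^{|S|}$ *wherever* $\Theta_S>\Theta'_S$.

*Moreover:*

(iv) *if $\lambda\le e^{-\ell}$, then $\pi_y\ge(1-\eta)Z_y$ for all $y$.*

*Proof.* Raise one value $\Theta_S(x_S)$ by a small $z>0$. On $G_S\cap\{X_S=x_S\}$, the quantity $\max_y(\xi Z_y-\pi_y)_+$ is positive, and it falls by $z$ or becomes zero. Elsewhere it does not rise. Minimality gives, as $z\downarrow0$,
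$$\mathbb P(G_S\mid X_S)\le\lambda\kappa^{|S|}. \tag{3}$$

On $F\setminus G_S$ there is a $j\in S$ such that some accepted class does not use variable $j$. For a given $j$, this event is contained in $F$ and does not depend on $X_j$. Therefore
$$\mathbb P(F\setminus G_S\mid X_S)\le\sum_{j\in S}\mathbb P(F\mid X_{S\setminus\{j\}}).$$
If (i) holds for smaller sets, the sum is at most $r(1+\delta)\lambda\kappa^{|S|-1}=\delta\lambda\kappa^{|S|}$. Together with (3), this proves (ii) and (i) by induction on $|S|$.

If $\Theta_S(x_S)>\Theta'_S(x_S)$, we may also lower this value by $z$. The maximum then rises by at most $z$, and only where $X_S=x_S$ and $\xi Z_y>\pi_y-z$ for some $y$ with $S\subseteq R_y$. Such a class has $\pi_y>0$, so the equality $\xi Z_y=\pi_y$ has probability zero. Letting $z\downarrow0$ gives $\mathbb P(F\mid X_S=x_S)\ge\lambda\kappa^{|S|}$. Subtracting (ii) gives (iii).

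Finally, if $\pi_y<(1-\eta)Z_y$ at some value of $X_{R_y}$, then $F$ has conditional probability one there. For $\lambda\le e^{-\ell}$ this contradicts (i). ∎

We apply the updates one after another.

> **Algorithm 1: Rule list from rising prices**
>
> **Input:** a model, an order of the classes, and $\lambda_1,\dots,\lambda_J>0$.
>
> 1. Set $\Theta^0=0$. For $i=1,\dots,J$, let $\Theta^i$ be a $\lambda_i$-update of $\Theta^{i-1}$.
> 2. Draw $\xi$, and let $\mathcal A_i$ be the accepted set under $\Theta^i$.
> 3. For $i=J,\dots,1$, go through the classes in order and append the rule "if $y\in\mathcal A_i$, return $y$".
>
> **Output:** a $J$-pass list.

Write $\pi^i_y$, $F^i$ and $G^i_S$ for the objects attached to $\Theta^i$. Put $\Delta^i=\Theta^i-\Theta^{i-1}$, and call $\gamma_i=\lambda_i\|\Delta^i\|$ the *revenue* of update $i$. Note that $\mathcal A_0\supseteq\mathcal A_1\supseteq\cdots$.

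**Lemma 2.** *The list of Algorithm 1 has expected accuracy at least $(1-\delta)\sum_i\gamma_i$. In particular, $\sum_i\gamma_i\le A^*/(1-\delta)$.*

*Proof.* The output $h$, when there is one, belongs to the last nonempty set $\mathcal A_I$. If $G^i_S$ occurs, then $i\le I$ and $h\in\mathcal A_i$, so $S\subseteq R_h$. Hence
$$Z_h\ge\pi^I_h\ge\sum_{i=1}^J\sum_S\Delta^i_S\,\mathbf 1(G^i_S).$$
When there is no output, the right side is zero. Take expectations and use Lemma 1(iii). ∎

### 2.3 Lifting a model along a ladder

For the lower bounds we need a construction that makes a model harder for every list, whatever the order of its rules. Fix a width $w$. A model with $c$ classes is *$(a,b)$-hard* if, for every $m$, every list of $m$ rules of width at most $w$ has accuracy at most $am/c+b$. The *peak* of a model is $\sup_{y,x}Z_y(x)$.

Let $V$ be a finite set divided into ordered blocks. For $v\in V$, let $\bar v$ consist of $v$ and all blocks before that of $v$. Call $E\subseteq V$ *closed* if $\bar v\subseteq E$ for every $v\in E$.

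A *ladder* with $K$ levels is a random chain of closed sets
$$T_1\subsetneq\dots\subsetneq T_K\subsetneq V$$
for which the families $\mathcal T_l$ of possible values of the $T_l$ are disjoint. The members of $\mathcal T_l$ are the *nodes* of level $l$. We say that the ladder has parameters $(N,\mu,\Gamma)$, where $0<\mu<1$, if for every $l$ and every $T\in\mathcal T_l$,
$$\mathbb P(T_k=T'\mid T_l=T)\le 1/N\quad\text{for all }k<l\text{ and all }T', \tag{4}$$
$$\sum_{k\ge l}\ \sum_{T'\in\mathcal T_k}\ \sum_{\substack{E\subseteq T\cap T'\\ E\text{ closed}}}\mu^{|T'\setminus E|}\le\Gamma. \tag{5}$$

**Lemma 3.** *Let $\mathcal M$ be an $r_0$-sparse model with equal priors, peak at most $\Lambda$ and Bayes error at most $\epsilon_0$. Suppose it is $(a,b)$-hard with $a>0$. For every ladder as above and every $\alpha\in(0,1)$, there is a model with equal priors that*

- *is $(r_0+|V|+1)$-sparse and has peak at most $2\Lambda/(\alpha\mu^{|V|})$;*
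- *has Bayes error at most $\epsilon_0+\alpha\Gamma$;*
- *is $\big(a/K,\ b+2\sqrt{\Lambda/(\alpha N)}\big)$-hard.*

*Proof.* Let $s$ be a large integer. Constants in $O(\cdot)$ may depend on $w$ and on the data of the lemma, but not on $s$ or on the list considered.

**Construction.** A *team* is an element $\omega\in\{1,\dots,s\}^V$. It has three kinds of variables:

- for each $v\in V$, a *switch* indexed by $(v,\omega|_{\bar v})$, shared by all teams with that index;
- a private *coin* $W_\omega$;
- a private *copy* $X_\omega$ of the feature vector of $\mathcal M$.

A switch is *on* if its value is at most $\mu/s$. The *view* of a team is the set of $v$ for which its switch is on. A team is *active* if its view is a node $T$ and its coin is at most $\alpha_T=\alpha s^{|T|-|V|}$. Note that $\alpha_T\le1/s$.

The classes are the pairs $(\omega,y)$, where $y$ is one of the $c_0$ classes of $\mathcal M$. To draw an observation, choose independently a uniform team $\omega$, a uniform level $l$ and the chain, and put $T=T_l$. Draw the switches and coin of $\omega$ uniformly, conditional on $\omega$ being active with view $T$. Draw $(X_\omega,y)$ independently from $\mathcal M$. All other variables are independent and uniform. The label is $(\omega,y)$.

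The priors are equal and the sparsity is as stated. The peak is at most
$$\max_T\frac{s^{-|V|}\Lambda}{(\mu/s)^{|T|}(1-\mu/s)^{|V|-|T|}\,\alpha_T}\le\frac{2\Lambda}{\alpha\mu^{|V|}}$$
for large $s$.

**Bayes error.** Choose an active team of the highest level, and apply the Bayes rule of $\mathcal M$ to its copy. The error is at most $\epsilon_0$ plus the probability that some $\omega'\ne\omega$ is active with a view $T'$ of level at least $l$.

For such a team, let $E$ be the set of $v\in T'$ whose switch it shares with $\omega$. Then $E$ is closed and $E\subseteq T\cap T'$. At most $s^{|V|-|E|}$ teams give a particular $E$. Each of them is active with view $T'$ with probability at most $(\mu/s)^{|T'\setminus E|}\alpha_{T'}$. The product of these two numbers is $\alpha\mu^{|T'\setminus E|}$, so (5) bounds the total by $\alpha\Gamma$.

**Reduction to local rules.** Consider a list of $t\,c_0s^{|V|}$ rules of width at most $w$, where $t$ need not be an integer. We may assume $t\le K/a$, since otherwise the claimed bound exceeds one. Each rule belongs to the team in its label. By (R2) we let it fire only when that team is active. It still reads at most $w$ variables besides the switches and coin of its team.

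Call a team *awake* if its coin is at most $1/s$; every active team is awake. Independently of the observation, draw a *background* consisting of:

- for each switch, a uniform on-value and a uniform off-value;
- for each team, a coin uniform on $(1/s,1]$ and a uniform copy.

Replace each switch by its on-value or off-value, according to its state. Replace the coin and copy of each team that is not awake by their background values. This does not change the distribution of the observation. From now on we condition on the background.

In each rule, fix every variable foreign to its team at its off-value or background value. The output can change only if a rule of an active team $\omega'$ reads a foreign switch that is on, or a private variable of another awake team. We claim that, for a given $\omega'$ and a given foreign variable, this has probability $O(s^{-|V|-1})$.

Any $j$ given switches all belong to $\omega$ with probability at most $s^{-j}$. Hence any $k$ given switches are all on with probability at most $(2/s)^k$. Separating the cases $\omega'=\omega$ and $\omega'\ne\omega$, we see that $\omega'$ is active with probability $O(s^{-|V|})$, and that requiring a foreign switch to be on costs a further factor $O(1/s)$. Requiring a given team other than $\omega$ and $\omega'$ to be awake costs a factor $1/s$. In the remaining case the foreign team is $\omega$. This has probability $s^{-|V|}$, and $\omega'$ is then awake with probability $1/s$. The claim follows.

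There are $O(s^{|V|})$ pairs of a rule and a foreign variable that it reads. So the substitution changes the accuracy by $O(1/s)$. Each rule now depends only on the view, coin and copy of its team. For a fixed view and coin, the rules of a team form a list for $\mathcal M$ of width at most $w$.

**Deadlines.** Put $\rho=(\alpha\Lambda N)^{-1/2}$. For a team $\omega$ and a node $T$, let $\Omega(\omega,T)$ be the set of the $s^{|V|-|T|}$ teams that agree with $\omega$ on $T$.

Let $q(\omega,T,i)$ be the probability that a rule of $\omega$ in one of the first $i$ positions of the list fires, when $\omega$ has view $T$, its coin is uniform on $[0,\alpha_T]$, and its copy is uniform. Let $\tau(\omega,T)$ be the least $i$ for which the average of $q(\cdot,T,i)$ over $\Omega(\omega,T)$ is at least $\rho$. If there is no such $i$, put $\tau(\omega,T)=\infty$.

For the true team $\omega$, write $\tau_k=\tau(\omega,T_k)$, and let $\sigma$ be the position of its first firing rule. A correct output requires that $\sigma<\infty$, that this rule has the right label, and that no other team fires earlier. We bound the probability of a correct output in three cases.

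*Case 1: $\sigma<\tau_l$.* Given $\omega$ and $T$, the peak of $\mathcal M$ bounds the probability by $\Lambda\, q(\omega,T,\tau_l-1)$, where $\infty-1$ stands for the end of the list. The deadline is constant on each set $\Omega(\omega,T)$, and these sets partition the teams. Averaging over $\omega$ gives at most $\Lambda\rho$.

*Case 2: $\sigma\in I_l=[\tau_l,\min_{k<l}\tau_k)$,* with $\min\emptyset=\infty$. Given $\omega$ and the chain, the intervals $I_1,\dots,I_K$ are disjoint. Suppose that $\omega$ has $m_l$ rules in $I_l$. By (R1), these rules alone must classify $X_\omega$ correctly. By the hardness of $\mathcal M$, this has probability at most $am_l/c_0+b$. Averaging over $l$, and then over the chain and $\omega$, gives at most $at/K+b$.

*Case 3: $\sigma\ge\tau_k$ for some $k<l$.* Let $\nu$ be the number of nodes $T'\subsetneq T$ with $\tau(\omega,T')\le\sigma$. Given $(\omega,l,T)$, the lower part of the chain is independent of the observation. By (4), this case contributes at most $\mathbb E[\nu\,\mathbf 1(\text{correct})]/N$.

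Let $T'\subsetneq T$ be a node. Since it is closed, every team in $\Omega(\omega,T')$ shares with $\omega$ the switches of $T'$, and these are on. A uniformly chosen member has a view other than $T'$ with probability at most $2|V|/s$. By Markov's inequality, outside an event of probability $O(1/s)$, at most a fraction $\rho/2$ of the members have another view, simultaneously for all $T'$.

Condition on such a state of the switches, on $\omega$ and $T$, and on the coin and copy of $\omega$. The other teams now fire independently. For each of the $\nu$ nodes, the teams with view $T'$ fire by position $\tau(\omega,T')$ with probabilities whose sum is at least
$$\alpha_{T'}\,s^{|V|-|T'|}\rho/2=\alpha\rho/2 .$$
Different nodes involve different teams, none of which is $\omega$. Any such firing precedes $\sigma$. So the output is correct with conditional probability at most $e^{-\alpha\rho\nu/2}$. Since $\nu e^{-\alpha\rho\nu/2}\le2/(e\alpha\rho)$, this case contributes at most $2/(e\alpha\rho N)+O(1/s)$.

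Adding the three cases bounds the accuracy by
$$at/K+b+(1+2/e)\sqrt{\Lambda/(\alpha N)}+O(1/s).$$
As $1+2/e<2$, a large $s$ completes the proof. ∎

## 3 Examples

### 3.1 Two-group example

The basic obstruction is already visible with four variables. Call a variable on if it is at most $\mu$. Class 1 is an equal mixture of the uniform distributions on $\{x_1\text{ on}\}$ and $\{x_2,x_4\text{ on}\}$. Class 2 is an equal mixture of those on $\{x_2\text{ on}\}$ and $\{x_1,x_3\text{ on}\}$. The priors are equal.

As $\mu\to0$, the four patterns identify the class, so $L^*\to0$. Now take one class-specific rule per class, and suppose by symmetry that class 1 comes first. Its rule does not see $x_3$, so it cannot distinguish the first pattern from the fourth. The list has error at least $1/4$.

### 3.2 Example with a prescribed order

Let $r$ be large. Put $\beta=1-1/\log r$ and $\theta=2(\log r)^3/r$. Let $K$ be the largest integer with $\beta^K\ge\theta$, so that $K\sim(\log r)^2$. Put $m=r-K$ and $m_0=\lceil r/\log r\rceil$.

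There are $m$ *main* variables, which are on when at most $r^{-2}$. Each $S\subseteq\{1,\dots,m\}$ with $|S|\ge m_0$ also has $K$ *helper* variables of its own, which are on when at most $\beta$.

For $0\le k\le K$, class $(S,k)$ is uniform on the box where the main variables in $S$ and the first $k$ helpers of $S$ are on. Its prior is
$$\Big[(m-m_0+1)(K+1)\tbinom m{|S|}\Big]^{-1}.$$
The model is $r$-sparse. Order the classes by increasing $|S|$, and for the same $S$ by increasing $k$.

A classifier can read $S$ from the main variables and $k$ from the initial run of helpers that are on. Hence
$$A^*\ge(1-r^{-2})^m(1-\beta)=\frac{1-o(1)}{\log r}. \tag{6}$$

Consider a one-pass list. By (R2), restrict each rule to the box of its class. Give each variable an independent uniform on-value, as in the proof of Lemma 3, and condition on these values. Each rule then fires either whenever the observation is in its box, or never. Let $\mathcal F$ be the family of sets $S$ that have a rule of the first kind, and let $\nu(S)$ count the proper subsets of $S$ in $\mathcal F$.

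For $S\in\mathcal F$, only the smallest $k$ with such a rule can be returned. Under that class, each proper subset of $S$ in $\mathcal F$ has an earlier rule that fires with probability at least $\theta$. These events involve different helpers and are independent. Let $S_i$ be the first $i$ elements in a random ordering of $\{1,\dots,m\}$. The accuracy is at most
$$\frac{\Sigma}{(m-m_0+1)(K+1)},\qquad \Sigma=\mathbb E\sum_{i=m_0}^m\mathbf 1(S_i\in\mathcal F)\,e^{-\theta\nu(S_i)}.$$

We split $\Sigma$ into three parts.

- Terms with $\nu(S_i)>r/(\log r)^2$ contribute at most $r\cdot r^{-2}$.
- The first member of the chain that lies in $\mathcal F$ contributes at most $1$.
- In each remaining term, an earlier member of the chain lies in $\mathcal F$. Given $S_i$, any nonempty proper subset lies on the chain with probability at most $1/i$. So this event has conditional probability at most $\nu(S_i)/m_0\le1/\log r$, and these terms contribute at most $\Sigma/\log r$.

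Thus $\Sigma\le1+o(1)$. By (R1), the accuracy of a $t$-pass list is at most the sum of the accuracies of its passes. With (6), every $t$-pass list $h$ satisfies
$$A(h)\le(1+o(1))\frac{t}{r\log r}\,A^*, \tag{7}$$
where the $o(1)$ depends only on $r$.

### 3.3 Example with many short blocks

In this subsection and the next, fix $\epsilon\in(0,1)$ and $w$. Let $t\ge1$ satisfy $u=t/(r\log r)\le1/2$, and let $r$ be large in terms of $\epsilon$. Implied constants depend only on $\epsilon$.

Take $K_1$ blocks, each of even size $D\ge2$. Let $T_l$ consist of the first $l-1$ blocks and a uniformly chosen half of block $l$, the halves being independent. Condition (4) holds with
$$N=\tbinom D{D/2}\ge2^D/(D+1).$$

Take $\mu=2^{-8}$. A closed set $E$ in (5) consists of the first $j-1$ blocks and a proper part of block $j$, for some $j\le l\le k$. The terms with $j=k$ sum to at most $2^{D/2}(1+\mu)^D\le1.42^D$.

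For $k-j=i\ge1$ there are at most $i+1$ pairs $(j,k)$. Each gives at most $4^D$ pairs $(E,T')$, and all of these have $|T'\setminus E|\ge iD/2$. These terms sum to at most $\sum_{i\ge1}(i+1)4^D16^{-iD}<1$. So (5) holds with $\Gamma=2\cdot1.42^D$.

The model with a single uniform class is $0$-sparse and $(1,0)$-hard, with peak $1$ and Bayes error $0$. Apply Lemma 3 to it with $\alpha=\epsilon/(3\Gamma)$. The additive term in the hardness is at most
$$2\sqrt{6(D+1)\,0.71^D/\epsilon}.$$
Let $D$ be the smallest positive even integer for which this is at most $u$. Then $D=O(\log(1/u))$.

Put $K_1=\lceil(\log r)/D\rceil$. Since $1/u\le r\log r$, we have $|V|\le\log r+D=O(\log r)$. We obtain a model $\mathcal M_1$ with equal priors that is $O(\log r)$-sparse and $(1/K_1,u)$-hard. Its Bayes error is at most $\epsilon/3$, and its peak is at most $r^{C_1}$ for an integer $C_1$ depending only on $\epsilon$.

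### 3.4 Example with one long block

Put $m=\lfloor r/3\rfloor$, $g=C_1+5$ and $K_2=\lfloor m/g\rfloor$. Let $V$ be a single block of size $2m$, so that every subset is closed. Order $V$ at random. For $l\le K_2$, let $T_l$ consist of the first $m+g(l-1)$ elements.

Condition (4) holds with $N=\binom{m+g}g$. As $\mu\to0$, only the term $E=T'=T$ survives in (5). We may therefore choose $\mu$ so that (5) holds with $\Gamma=2$.

Apply Lemma 3 to $\mathcal M_1$ with $\alpha=\epsilon/6$. For large $r$, the new additive term is at most
$$2\sqrt{6r^{C_1}/(\epsilon N)}\le r^{-2}\le u,$$
and the sparsity is at most $2r/3+O(\log r)\le r$. We obtain an $r$-sparse model $\mathcal M_2$ with equal priors and Bayes error at most $2\epsilon/3$. In this model, every list $h$ of at most $tc$ rules of width at most $w$ satisfies
$$A(h)\le\frac t{K_1K_2}+2u=O\big(u\log(1/u)\big). \tag{8}$$

## 4 Asymptotic Properties

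Recall that $u=t/(r\log r)$ and $\psi(u)=u\log(1+1/u)$. The function $\psi$ increases from $0$ to $1$.

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. For all integers $r\ge2$ and $t,w\ge1$, there is an $r$-sparse model with equal priors, positive $C^\infty$ densities and $L^*\le\epsilon$ in which every list of at most $tc$ rules of width at most $w$ has accuracy at most $C_\epsilon\psi(u)$. The number of classes $c$ and the dimension $d$ depend on $\epsilon,r,t,w$.*

*Proof.* If $u>1/2$, or if $r$ is bounded in terms of $\epsilon$, then $\psi(u)$ is bounded below and the accuracy bound is trivial. Otherwise take the model $\mathcal M_2$. Replace each class density by a positive $C^\infty$ density of the same variables, within $L^1$ distance $\min(u,\epsilon/3)$. The result follows from (1) and (8). ∎

This order cannot be improved, even if every rule must be class-specific.

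**Theorem 2.** *There is an absolute constant $a_0>0$ such that, for all integers $r\ge2$ and $t\ge1$, every $r$-sparse model has a list of class-specific rules, at most $t$ per class, with accuracy at least $a_0\psi(u)A^*$.*

Its proof uses the following result on prescribed orders, which we prove first.

**Theorem 3.** *Let $r,t\ge1$ be integers, let $\delta\in(0,1)$, and put $\ell=r\log(r(1+1/\delta))+\log2$. For every $r$-sparse model and every order of its classes, the supremum of the accuracy over $t$-pass lists is at least*
$$(1-\delta)\frac{t}{t+\ell}\,A^*. \tag{9}$$
*If $r\to\infty$ and $t=o(r\log r)$, the infimum over models and orders of the ratio of this supremum to $A^*$ is $(1+o(1))\,t/(r\log r)$.*

*Proof of Theorem 3.* By (1) we may assume that the $Z_y$ are step functions, and we use the notation of Section 2.2. Put $\gamma=(1-2\eta)A^*/(t+\ell)$ and $\lambda_0=1$. We run Algorithm 1 for at most $t$ steps, choosing the $\lambda_i$ as we go.

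At step $i$, let $\lambda_i$ be the largest $\lambda\in[e^{-\ell},\lambda_{i-1}]$ for which some $\lambda$-update of $\Theta^{i-1}$ has revenue at least $\gamma$, and take that update. The set of such $\lambda$ is closed, because the updates are bounded and a limit of minimizers is a minimizer. If the set is empty, put $\lambda_i=e^{-\ell}$, take any $\lambda_i$-update, and stop.

To analyze one step, consider the concave function
$$\Phi(\lambda)=\min_{\Theta\ge\Theta^{i-1}}\big\{U(\Theta)+\lambda\|\Theta-\Theta^{i-1}\|\big\}.$$
Wherever $\Phi$ is differentiable, $\lambda\Phi'(\lambda)$ is the revenue of any $\lambda$-update. So $\Phi'(\lambda)\le\gamma/\lambda$ almost everywhere on $(\lambda_i,\lambda_{i-1})$. Also $\Phi(\lambda_{i-1})=U(\Theta^{i-1})$, since $\Theta^{i-1}$ is a $\lambda_{i-1}$-update of itself. Hence
$$U(\Theta^{i-1})-U(\Theta^i)-\gamma_i=\Phi(\lambda_{i-1})-\Phi(\lambda_i)\le\gamma\log(\lambda_{i-1}/\lambda_i). \tag{10}$$

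If $t$ steps are made without stopping, then $\sum_i\gamma_i\ge t\gamma$. Suppose instead that we stop at step $J\le t$. Lemma 1(iv) gives $U(\Theta^J)\le\eta A^*$, while $U(0)\ge(1-\eta)A^*$. Summing (10) gives
$$\sum_i\gamma_i\ge(1-2\eta)A^*-\gamma\ell=t\gamma .$$
In both cases, Lemma 2 shows that some value of $\xi$ yields a list with accuracy at least $(1-\delta)t\gamma$. Unused passes are filled with rules that never fire. Letting $\eta\to0$ proves (9).

For the last statement, use (9) with $\delta=1/\log r$, for which $\ell\sim r\log r$. The matching upper bound is (7). ∎

*Proof of Theorem 2.* For $u\ge1/4$ the result follows from (9) with $\delta=1/2$. Let $u<1/4$, and again assume by (1) that the $Z_y$ are step functions.

Put $B=u^{-1/2}$, so that $2<B\le r$. Compute the prices of Algorithm 1 with
$$\delta=\frac1{16B},\qquad\eta=\frac14,\qquad\lambda_i=B^{-i},\qquad J=\Big\lceil\frac{\ell}{\log B}\Big\rceil .$$
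Since $r\le\kappa\le17r^2$, we have $t\le J=O(r\log r/\log(1/u))$.

Let $M=\max_yZ_y$, and define
$$Q=\sum_{i=1}^J\sum_S\Delta^i_S\,\mathbf 1(F^{i-1}),\qquad Q'=\sum_{i=1}^J\sum_S\Delta^i_S\,\mathbf 1(F^{i-1}\setminus G^{i-1}_S).$$
Apply Lemma 1(i) and (ii) to $\Theta^{i-1}$, with $\lambda_{i-1}=B\lambda_i$. This gives $\mathbb EQ\le(1+\delta)B\sum_i\gamma_i$ and $\mathbb EQ'\le\delta B\sum_i\gamma_i$.

Let $\mathcal G$ be the event that $M>0$, $Q\le8BM$ and $Q'\le M/4$. Outside $\mathcal G$ we have $M\le Q/(8B)+4Q'$. By Lemma 2 and $\delta\le1/32$,
$$\mathbb E[M\mathbf 1(\mathcal G^c)]\le\frac{(1+\delta)/8+1/4}{1-\delta}A^*\le\frac{A^*}2. \tag{11}$$

For $1\le i\le J$, put
$$\mathcal B_i=\{y\in\mathcal A_{i-1}:8BZ_y\ge\pi^i_y\}.$$
For fixed $\xi$, the condition $y\in\mathcal B_i$ is a class-specific rule. Fix $(X,\xi)\in\mathcal G$ and a class $y^*$ with $Z_{y^*}=M$. Let $I\ge1$ be the least index with $\pi^I_{y^*}\ge3M/4$; it exists by Lemma 1(iv). We claim that
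$$y^*\in\mathcal B_I,\qquad\text{and}\qquad Z_y\ge\frac M{16B}\ \text{ whenever }y\in\mathcal B_i\text{ and }i\ge I. \tag{12}$$

Since $\pi^{I-1}_{y^*}<3M/4\le\xi M$, we have $y^*\in\mathcal A_{I-1}$. So $F^{j-1}$ occurs for every $j\le I$, and $\pi^I_{y^*}\le Q\le8BM$. This proves the first part of (12).

Now let $y\in\mathcal B_i$ with $i\ge I$. Then $y\in\mathcal A_{j-1}$ for every $j\le I$, so $F^{j-1}\setminus G^{j-1}_S$ occurs whenever $S\not\subseteq R_y$. Consequently
$$8BZ_y\ge\pi^i_y\ge\pi^I_y\ge\pi^I_{y^*}-Q'\ge M/2,$$
which proves the second part.

Build a list with $J$ segments, read in the order $J,\dots,1$. Each class $y$ independently chooses $t$ of the segments uniformly at random. In each chosen segment $i$ it places the rule "if $y\in\mathcal B_i$, return $y$".

Condition on $(X,\xi)\in\mathcal G$ and on the choices of all classes other than $y^*$. If one of those classes fires in a segment $i\ge I$, then by (12) the output $h$ has $Z_h\ge M/(16B)$. Otherwise, $y^*$ chooses segment $I$ with probability $t/J$ and is then returned. By (11), the expected accuracy is at least
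$$\frac12\min\Big\{\frac{\sqrt u}{16},\ \frac tJ\Big\}A^*.$$
For $u<1/4$ we have $\psi(u)\le\min\{\sqrt u,\,2u\log(1/u)\}$, so this is at least an absolute constant times $\psi(u)A^*$. Some value of $\xi$ and some choice of segments do at least as well as the expectation. ∎

We return to estimated densities. Let $L_n$ be the error probability of a classifier built from $n$ training observations.

**Corollary 1.** *Fix $\epsilon\in(0,1)$.*

(a) *Suppose that estimates $\hat p_y,\hat f_y$ form an $r$-sparse model with selected variable sets $\hat R_y$. For any order of the classes there is a list with*
$$t=\lceil3\epsilon^{-1}r\log(8r/\epsilon)\rceil$$
*passes, depending only on the estimates, whose rules for class $y$ read only $\hat R_y$, and for which*
$$L_n-L^*\le\epsilon+\sum_y\int|p_yf_y-\hat p_y\hat f_y| .$$

(b) *There is $a_\epsilon>0$ with the following property. Whenever $1\le t\le a_\epsilon r\log r$, and for every $w$, there is an $r$-sparse model with positive $C^\infty$ densities on which every method that returns a list of at most $tc$ rules of width at most $w$ has $L_n-L^*\ge1-\epsilon$ for every $n$.*

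*Proof.* (a) Apply (9) to the estimated model with $\delta=\epsilon/3$. Then $\ell\le r\log(8r/\epsilon)$, and the factor in (9) is at least $(1-\epsilon/3)^2>1-\epsilon$. So some list $h$ is within $\epsilon$ of optimal for the estimated accuracy $\hat A$. Let $h^*$ be the true Bayes rule. Wherever $h$ and $h^*$ disagree, they do not use the same class, and therefore
$$A(h^*)-A(h)\le\hat A(h^*)-\hat A(h)+\sum_y\int|p_yf_y-\hat p_y\hat f_y| .$$

(b) Apply Theorem 1 with $\epsilon/2$, and choose $a_\epsilon$ so that $C_{\epsilon/2}\,\psi(a_\epsilon)\le\epsilon/2$. ∎

The sum in (a) is Van Ryzin's bound, on which the analysis of [2] rests. For a fixed $\epsilon$, a list with $O(r\log r)$ class-specific rules per class preserves that bound up to $\epsilon$. With $o(r\log r)$ rules per class, the excess risk can be arbitrarily close to one at every sample size.

## References

1. Baggenstoss, P.M.: Class-specific feature sets in classification. IEEE Trans. Signal Process. 47 (1999)
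2. Chen, W.-P.N., Chang, Y.-c.I.: Fast multi-class probabilistic classifier by sparse non-parametric density estimation. arXiv preprint (January 2019)
3. Liu, H., Lafferty, J., Wasserman, L.: Sparse nonparametric density estimation in high dimensions using the rodeo. Proc. AISTATS, PMLR 2, 283–290 (2007)
4. Van Ryzin, J.: Bayes risk consistency of classification procedures using density estimation. Sankhyā Ser. A 28 (1966)
5. Rivest, R.L.: Learning decision lists. Machine Learning 2 (1987)
6. Proença, H.M., van Leeuwen, M.: Interpretable multiclass classification by MDL-based rule lists. arXiv:1905.00328
7. Lovett, S., Wu, K., Zhang, J.: Decision list compression by mild random restrictions. arXiv:1909.10658
8. Krengel, U., Sucheston, L.: On semiamarts, amarts, and processes with finite value. In: Probability on Banach Spaces. Dekker (1978)
9. Samuel-Cahn, E.: Comparison of threshold stop rules and maximum for independent nonnegative random variables. Ann. Probab. 12 (1984)
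10. Immorlica, N., Singla, S., Waggoner, B.: Prophet inequalities with linear correlations and augmentations. Proc. EC (2020). arXiv:2001.10600
11. Livanos, V., Patton, K., Singla, S.: Improved mechanisms and prophet inequalities for graphical dependencies. arXiv:2406.05077
12. Correa, J., Fichtl, M., Jlibene, R., Laraki, R., Livanos, V., Schewior, K., Verdugo, V.: Threshold dynamics and correlated prophet inequalities. arXiv:2607.09887
13. Feldman, M., Gravin, N., Lucier, B.: Combinatorial auctions via posted prices. Proc. SODA (2015)
14. Alweiss, R., Lovett, S., Wu, K., Zhang, J.: Improved bounds for the sunflower lemma. Ann. of Math. 194 (2021)
15. Hill, T.P., Kertz, R.P.: A survey of prophet inequalities in optimal stopping theory. Contemp. Math. 125 (1992)
16. Lubell, D.: A short proof of Sperner's lemma. J. Combin. Theory 1 (1966)
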